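# Optimal Rate and Error Floor for Smooth Convex Finite Sums When Only $k$ of $n$ Gradients Arrive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimise an average of $n$ convex $L$-smooth functions. In each round all components are queried at one point, and an adversary withholds up to $r=n-k$ of the answers. We assume that every average of $k$ components is $\mu$-strongly convex and has its minimiser within distance $\rho$ of the optimum. Put $\kappa=L/\mu$ and $\Lambda=1+\kappa r/n$. For every $r<n$, a snapshot method started within distance $R$ of the optimum reaches squared distance $\zeta+O(\Lambda\rho^2)$ in $O(\sqrt{\kappa\Lambda}\ln(2R^2/\zeta))$ rounds. It needs no bound on gradients or delays.

For large $\kappa$, $C\ln^2\kappa\le r\le n/2$ and unrestricted dimension, both the rate and the floor are optimal up to constant factors among all randomised algorithms. The rate cannot be improved even for consistent least squares. Lowering the floor by more than a constant factor takes more than $e^{r/20}$ rounds. In this range, missing gradients are therefore harmless exactly when $r/n=O(1/\kappa)$, and a constant missing fraction rules out acceleration.

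| Symbols | Meanings |
|---|---|
| $n,\ p$ | the number of components and the dimension |
| $k,\ r,\ \beta$ | at least $k$ components answer in a round; $r=n-k$ and $\beta=r/n$ |
| $L,\ \mu,\ \kappa$ | the smoothness, the strong convexity, and $\kappa=L/\mu$ |
| $\Lambda$ | $1+\kappa\beta$ |
| $F_S,\ \omega_S$ | the average over a set $S$ of $k$ components, and its minimiser |
| $\omega_*,\ \tilde\omega,\ \hat\omega$ | the optimum, a snapshot, and the output |
| $\rho,\ R$ | bounds on $\lVert\omega_S-\omega_*\rVert$ and on $\lVert\omega_*\rVert$ |
| $g_*$ | $\max_S\lVert\nabla F_S(\omega_*)\rVert$ |
| $N,\ m$ | the number of rounds and the epoch size |
| $\gamma_t$ | the gradient estimate in iteration $t$ of an epoch |
| $d$ | the largest distance from the snapshot during an epoch |
| $\zeta$ | the target squared distance |

Figure 1: Recurring symbols.

## Symbol notations

Figure 1 lists the recurring symbols. All others are local to the construction in which they appear. Norms are Euclidean. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line and have not been optimised.

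## Proofs

The objective is

$$\min_{\omega\in\mathbb R^p}F(\omega),\qquad F(\omega)=\frac1n\sum_{i=1}^nf_i(\omega).\tag{1}$$

In a **round**, the algorithm chooses a point $\omega$. An adversary who sees $\omega$ withholds at most $r$ components, and the algorithm receives $(i,f_i(\omega),\nabla f_i(\omega))$ for every other $i$. Computation and memory are unrestricted.

**Assumption 1.** *Each $f_i$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2.** *For every set $S$ of $k$ components, $F_S=\frac1k\sum_{i\in S}f_i$ is $\mu$-strongly convex, and its minimiser satisfies $\|\omega_S-\omega_*\|\le\rho$.*

Since $F$ is the average of the functions $F_S$, it is also $\mu$-strongly convex. If the same components answered in every round, an accelerated method would approach squared distance $\rho^2$ on a time scale of $\sqrt\kappa$ rounds. We determine how much is lost when the missing set moves.

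**Earlier work.** SAMPLEVR [1], like the method of [3], replaces the full gradient of SVRG [2] by an average of $k$ components. The proof of Lemma 1 in [1] bounds the resulting error for bounded gradients without using that the sample is random. Theorem 2 there has an additive term proportional to $(1-k/n)^2$. This suggests our model, in which the subset is arbitrary and no round is guaranteed to be complete. It is also the worst case for distributed training that keeps only the fastest $k$ workers [4, 5]. We use no result of [1].

The closest work is that of Liu, Gupta and Vaidya [6], whose redundancy condition is essentially Assumption 2. They show that gradient descent on the available components has asymptotic distance of order at most $r\kappa\rho/(1-\kappa\beta)$, provided that $\kappa\beta<1$. In that range, Theorem 1 gives distance $O(\rho)$ at the accelerated rate, and it also covers $\kappa\beta\ge1$.

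Optimal floors [7], and accelerated rates for Byzantine workers [8], are known when the dissimilarity of the gradients is bounded at every point. We assume no such bound. A related loss of acceleration is known for consensus over time-varying networks [9, 10]. To our knowledge, neither the rate $\sqrt\kappa+\kappa\sqrt\beta$ nor the floor $\Lambda\rho^2$ was known, as an upper or a lower bound.

Theorem 1 is the upper bound, Theorems 2 and 3 are the lower bounds, and Theorem 4 combines them.

**The method.** Set

$$m=\big\lceil\sqrt{\kappa/\Lambda}\,\big\rceil,\qquad a_t=\frac{t}{320L},\qquad A_t=a_1+\dots+a_t,\qquad A_0=0.$$

An epoch has $m$ rounds and starts from a snapshot $\tilde\omega$. Its first round is at $\tilde\omega$. Let $S$ consist of $k$ components that answer in this round, and store their gradients. Let $S_t$ be the set of members of $S$ that answer in round $t$. Starting from $x_0=v_0=\tilde\omega$, compute for $t=1,\dots,m$

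$$\begin{aligned}
\omega_t&=\frac{A_{t-1}x_{t-1}+a_tv_{t-1}}{A_t},&
\gamma_t&=\nabla F_S(\tilde\omega)+\frac1k\sum_{i\in S_t}\big(\nabla f_i(\omega_t)-\nabla f_i(\tilde\omega)\big),\\
v_t&=v_{t-1}-a_t\gamma_t,&
x_t&=\frac{A_{t-1}x_{t-1}+a_tv_t}{A_t}.
\end{aligned}\tag{2}$$

Round $t$ is at $\omega_t$, and $\omega_1=\tilde\omega$. Let $t^*\in\{1,\dots,m\}$ maximise $\|v_t-\tilde\omega\|$, and call the maximum $d$. The next snapshot is

$$\tilde\omega^+=\tfrac13(\tilde\omega+v_{t^*}+v_m).\tag{3}$$

Recursion (2) is a standard accelerated scheme [11] with the control variate of [2]. The average (3) produces a term $-d^2/6$, which pays for all errors of the epoch. The idea of charging errors to the step length comes from [12].

**Lemma 1.** *For $1\le t\le m$ and every $u\in\mathbb R^p$,*

$$\|\gamma_t-\nabla F_S(\omega_t)\|\le2\beta Ld,\qquad F_S(\omega_t)+\langle\gamma_t,u-\omega_t\rangle\le F_S(u)+\beta Ld^2.$$

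*Proof.* All $\omega_t$ and $x_t$ are convex combinations of $v_0,\dots,v_m$, so they lie within $d$ of $\tilde\omega$. The vector $\gamma_t$ is obtained from $\nabla F_S(\omega_t)$ by replacing $\nabla f_i(\omega_t)$ with $\nabla f_i(\tilde\omega)$ for $i\in S\setminus S_t$. These indices form a fraction at most $\min\{1,r/k\}\le2\beta$ of $S$. This gives the first bound.

For each such $i$, smoothness and then convexity give

$$f_i(\omega_t)+\langle\nabla f_i(\tilde\omega),u-\omega_t\rangle\le f_i(\tilde\omega)+\langle\nabla f_i(\tilde\omega),u-\tilde\omega\rangle+\tfrac L2d^2\le f_i(u)+\tfrac L2d^2.$$

For $i\in S_t$, use convexity at $\omega_t$. Averaging over $S$ gives the second bound. □

**Theorem 1.** *Let Assumptions 1 and 2 hold with $0\le r<n$. Against every adversary, the last snapshot $\hat\omega$ computed within $N$ rounds from $\tilde\omega_0$ satisfies*

$$\|\hat\omega-\omega_*\|^2\le2\exp\Big(-\frac{cN}{\sqrt{\kappa\Lambda}}\Big)\|\tilde\omega_0-\omega_*\|^2+C\min\Big\{\Lambda\rho^2,\frac{g_*^2}{\mu^2}\Big\}.$$

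*Proof.* Put $\theta=\mu A_m$. Since $\kappa/\Lambda\ge1/2$, we have $\kappa/\Lambda\le m^2\le4\kappa/\Lambda$. Hence

$$La_t^2\le A_t,\qquad10\beta LA_m\le\frac18,\qquad\frac1{640\Lambda}\le\theta\le\frac1{80},\qquad\frac\theta m\ge\frac1{640\sqrt{\kappa\Lambda}}.\tag{4}$$

For every $u$,

$$\begin{aligned}
&A_tF_S(x_t)-A_{t-1}F_S(x_{t-1})\\
&\le a_t\big[F_S(\omega_t)+\langle\nabla F_S(\omega_t),v_t-\omega_t\rangle\big]+\tfrac12\|v_t-v_{t-1}\|^2\\
&\le a_t\big[F_S(u)+5\beta Ld^2\big]+a_t\langle\gamma_t,v_t-u\rangle+\tfrac12\|v_t-v_{t-1}\|^2\\
&=a_t\big[F_S(u)+5\beta Ld^2\big]+\tfrac12\|v_{t-1}-u\|^2-\tfrac12\|v_t-u\|^2.
\end{aligned}$$

The first inequality uses smoothness with $x_t-\omega_t=a_t(v_t-v_{t-1})/A_t$, and convexity between $\omega_t$ and $x_{t-1}$. The second uses both parts of Lemma 1 and $\|v_t-\omega_t\|\le2d$. Summing and applying (4) gives

$$\|v_t-u\|^2\le\|\tilde\omega-u\|^2-2A_t\big(F_S(x_t)-F_S(u)\big)+d^2/8.$$

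The squared distance from $u$ to the mean of three points equals the mean of their squared distances from $u$, minus one ninth of the sum of their squared mutual distances. For the points in (3), that sum is at least $3d^2/2$. Therefore

$$\|\tilde\omega^+-u\|^2\le\|\tilde\omega-u\|^2-\frac{d^2}{12}-\frac23A_{t^*}\big(F_S(x_{t^*})-F_S(u)\big)-\frac23A_m\big(F_S(x_m)-F_S(u)\big).\tag{5}$$

First take $u=\omega_S$. Then

$$\begin{aligned}
\|\tilde\omega^+-\omega_*\|^2-\|\tilde\omega-\omega_*\|^2
&=\|\tilde\omega^+-\omega_S\|^2-\|\tilde\omega-\omega_S\|^2+2\langle\tilde\omega^+-\tilde\omega,\omega_S-\omega_*\rangle\\
&\le-\frac{d^2}{12}-\frac\theta3\|x_m-\omega_S\|^2+2d\rho\\
&\le-\frac\theta9\|\tilde\omega-\omega_*\|^2+25\rho^2.
\end{aligned}$$

The last inequality uses $2d\rho\le d^2/24+24\rho^2$ and $\|x_m-\omega_S\|^2\ge\frac13\|\tilde\omega-\omega_*\|^2-d^2-\rho^2$.

Next take $u=\omega_*$ in (5), and use

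$$F_S(x)-F_S(\omega_*)\ge\frac\mu4\|x-\omega_*\|^2-\frac{g_*^2}\mu,\qquad\|x_m-\omega_*\|^2\ge\frac12\|\tilde\omega-\omega_*\|^2-d^2.$$

The two choices of $u$ together give

$$\|\tilde\omega^+-\omega_*\|^2\le\Big(1-\frac\theta{12}\Big)\|\tilde\omega-\omega_*\|^2+\min\Big\{25\rho^2,\frac{4\theta g_*^2}{3\mu^2}\Big\}.$$

Iterate over $\lfloor N/m\rfloor$ epochs and apply (4). □

The method needs neither $\rho$ nor $g_*$. If $\|\nabla f_i(\omega_*)\|\le G$ for all $i$, then $g_*\le rG/k$. Thus a floor quadratic in $n-k$, as in [1], holds with a gradient bound at the optimum alone.

To show that the rate is optimal, we start from the chain quadratic of [13], which reveals one coordinate per round. We add links at all scales, which improve its conditioning. The adversary can hide every link that crosses the current position, but no fixed set of $r$ components can destroy many links.

**Lemma 2.** *Let $\kappa\ge240$ and $80\log_2^2\kappa\le r\le n/2$. There is an integer $D\ge c\sqrt{\kappa\Lambda}$ with the following property. For $T\ge1$, let $w=(e^{-t/D})_{t=1}^T$, and let $V_t\subseteq\mathbb R^T$ be the span of the first $t$ coordinate vectors. There are matrices $0\preceq B_i\preceq I$, $1\le i\le n$, and sets $H_0,\dots,H_{T-1}$ of at most $r$ components each, such that*

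*(a) $B_iw\in V_1$ for all $i$;*

*(b) $B_iV_t\subseteq V_{t+1}$ for $i\notin H_t$;*

*(c) $B_S:=\frac1k\sum_{i\in S}B_i\succeq I/\kappa$ whenever $|S|=k$.*

*Proof.* For $x\in\mathbb R^T$, write $u_t=x_t/w_t$ and $z_t=u_t-u_{t-1}$, with $x_t=u_t=0$ for $t\le0$. The chain form is

$$Q(x)=\sum_{t=1}^Tw_t^2z_t^2=\sum_{t=1}^T(x_t-e^{-1/D}x_{t-1})^2,\qquad\frac{\|x\|^2}{4D^2}\le Q(x)\le4\|x\|^2.$$

Its matrix is tridiagonal and maps $w$ into $V_1$.

Let $C_1\ge1$ be the absolute constant in (9) below. If $\kappa\beta<4C_1$, then $\Lambda\le C$. In this case take $D=\lfloor\sqrt{\kappa/240}\rfloor$, $x^{\mathrm T}B_ix=Q(x)/60$ and $H_t=\emptyset$.

Otherwise put $h=\lceil\beta^{-1/2}\rceil\ge2$ and $h_\ell=2^\ell h$. Let $J\ge0$ be the largest integer with $C_1hh_J\le\kappa$, and set $D=h_J$. Then

$$c\sqrt{\kappa\Lambda}\le\frac{\kappa}{2C_1h}\le D\le\kappa,\qquad J+1\le\log_2\kappa.$$

*Links.* A *tent of level $\ell\le J$* is a function $\varphi(t)=(1-|t-o|/h_\ell)_+$ on $\mathbb Z$, with centre $o\in h_\ell\mathbb Z$. The tents of one level sum to $1$, and at most two of them are positive at any point.

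For a tent supported in $[2,T]$, define $a_\varphi\in\mathbb R^T$ by

$$\langle a_\varphi,x\rangle=\sqrt{h_\ell}\,w_o\langle\varphi,z\rangle=\frac{w_o}{\sqrt{h_\ell}}\Big(\sum_{t=o}^{o+h_\ell-1}u_t-\sum_{t=o-h_\ell}^{o-1}u_t\Big).$$

Then $a_\varphi\perp w$ and $\|a_\varphi\|^2\le2e^2$. The support of $a_\varphi$ is an interval, and each coordinate lies in at most two such supports per level.

*Holders.* Put

$$r_\ell=\Big\lceil\frac r{16\min\{(\ell+1)^2,J+1\}}\Big\rceil.$$

The hypothesis on $r$ gives $\sum_\ell r_\ell\le r/2$ and $r_\ell\ge5\log_2D$. For each level $\ell$ and each residue of a centre modulo $D$, choose a set of $r_\ell$ components. They are the *holders* of all tents with that level and residue. Given a set $A$ of $r$ components, call a residue and its tents *dead* if at least $9/10$ of the holders lie in $A$, and *live* otherwise.

We can choose the holders so that, for every $A$,

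$$\text{level $\ell$ has at most }15r/r_\ell\le240(\ell+1)^2\text{ dead residues.}\tag{6}$$

Indeed, fix a level and choose its sets independently and uniformly. For fixed $A$, a residue is dead with probability at most

$$\binom{r_\ell}{\lceil0.9r_\ell\rceil}\beta^{0.9r_\ell}\le2^{r_\ell/2}\beta^{0.9r_\ell}\le\beta^{0.4r_\ell}.$$

There are at most $(e/\beta)^r\le\beta^{-3r}$ sets $A$ and at most $D\le\beta^{-0.2r_\ell}$ residues. The probability that some $A$ has $j$ dead residues is thus at most $\beta^{0.2jr_\ell-3r}$. This is less than $1$ for $j>15r/r_\ell$, which proves (6).

Define $B_i$ by the following form, where the sum is over tents supported in $[2,T]$:

$$60\,x^{\mathrm T}B_ix=Q(x)+\sum_{\varphi\text{ held by }i}\frac{\langle a_\varphi,x\rangle^2}{(\ell(\varphi)+1)^2}.$$

The right side is at most $(4+4e^2\pi^2/6)\|x\|^2\le60\|x\|^2$, and (a) holds.

Let $H_t$ consist of the holders of those $\varphi$ with $t\in\operatorname{supp}a_\varphi$. Then $|H_t|\le2\sum_\ell r_\ell\le r$. Every other $a_\varphi$ lies in $V_t$ or is orthogonal to it, which proves (b).

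*Conditioning.* Fix $S$ and let $A$ be its complement. A live tent has at least $r_\ell/10$ holders in $S$, and $\beta h\ge1/h$. Hence

$$60\,x^{\mathrm T}B_Sx\ge\sum_tw_t^2z_t^2+\sum_{\varphi\text{ live}}K_{\ell(\varphi)}w_{o(\varphi)}^2\langle\varphi,z\rangle^2,\qquad K_\ell=\frac{2^\ell}{160h(\ell+1)^4}.\tag{7}$$

Let $\mathcal I\subseteq[2,T]$ be an interval of at most $D$ integers. Let $P_\ell$ consist of the two integers adjacent to $\mathcal I$ and the centres of the dead tents of level at most $\ell$ supported in $\mathcal I$. By (6), $|P_\ell|\le242(\ell+1)^3$.

Call a tent of level $\ell$ *good* if its support lies in $\mathcal I\setminus P_\ell$, and let $\Psi_\ell$ be the sum of the good tents of level $\ell$. Good tents are live. A tent of level $\ell$ that meets $\mathcal I$ and is not good is positive at a point of $P_\ell$, so there are at most $2|P_\ell|$ such tents. Tents of level $J$ do not fit in $\mathcal I$, so $\Psi_J=0$ and

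$$\mathbf 1_{\mathcal I}=(\mathbf 1_{\mathcal I}-\Psi_0)+\sum_{\ell<J}(\Psi_\ell-\Psi_{\ell+1}).$$

The first term takes values in $[0,1]$ and is nonzero at no more than $4h|P_0|$ points, all in $\mathcal I$.

Each tent of level $\ell+1$ is a combination of three tents of level $\ell$, its *children*, with weights $\frac12,1,\frac12$. The weights that a child receives from its parents sum to $1$, and children of good tents are good. Thus $\Psi_\ell-\Psi_{\ell+1}$ is a combination of good tents of level $\ell$ with coefficients in $[0,1]$. A coefficient is nonzero only if the tent has a parent that is not good. At most $6|P_{\ell+1}|$ coefficients are therefore nonzero.

Pairing the decomposition with $z$ and applying Cauchy–Schwarz gives

$$\Big(\sum_{t\in\mathcal I}z_t\Big)^2\le\Big(4h|P_0|+\sum_{\ell<J}\frac{6|P_{\ell+1}|}{K_\ell}\Big)\Big(\sum_{t\in\mathcal I}z_t^2+\sum_{\substack{\varphi\text{ live}\\\operatorname{supp}\varphi\subseteq\mathcal I}}K_{\ell(\varphi)}\langle\varphi,z\rangle^2\Big).\tag{8}$$

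The first factor is at most $Ch$, because $\sum_\ell(\ell+2)^72^{-\ell}$ converges.

Now $x_t-e^{-1}x_{t-D}=w_t(u_t-u_{t-D})$. Apply (8) to $\mathcal I=(t-D,t]\cap[2,T]$, and treat $z_1$ separately when $t\le D$. Since $w$ is decreasing, $w_t^2$ is at most the squared weight attached to each resulting term in (7). Each term is used for at most $D$ values of $t$. Therefore

$$\|x\|^2\le(1-e^{-1})^{-2}\sum_{t=1}^T(x_t-e^{-1}x_{t-D})^2\le C_1hD\,x^{\mathrm T}B_Sx,\tag{9}$$

where $C_1$ does not depend on the choice of $J$. Since $C_1hD\le\kappa$, this proves (c). □

To cover randomised algorithms, we take many copies of these matrices and rotate them at random. The argument is in the spirit of the block Krylov reduction of [14].

**Theorem 2.** *Let $\kappa\ge240$ and $80\log_2^2\kappa\le r\le n/2$. For every $N$, there are a dimension $p$ and a fixed schedule of withheld sets with the following property. For every randomised $N$-round algorithm and every $R>0$, some quadratic instance satisfies Assumptions 1 and 2 with $\rho=g_*=0$ and $\|\omega_*\|=R$, and*

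$$\mathbb E\|\hat\omega-\omega_*\|^2\ge\frac{R^2}4\exp\Big(-\frac{CN}{\sqrt{\kappa\Lambda}}\Big).$$

*The same holds if each component may be queried at its own point in every round.*

*Proof.* Apply Lemma 2 with $T=N+D$, and rescale $w$ to have norm $R$. Then

$$\operatorname{dist}(w,V_N)^2\ge(1-e^{-2})e^{-2N/D}R^2\ge\tfrac12e^{-2N/D}R^2.$$

Let $q=2T(N+1)$, and identify $\mathbb R^p$ with the $T\times q$ matrices. Fix a unit vector $b\in\mathbb R^q$. For a uniformly random orthogonal map $U$ of $\mathbb R^p$, set

$$f_i(UX)=\frac L2\operatorname{tr}\big[(X-wb^{\mathrm T})^{\mathrm T}B_i(X-wb^{\mathrm T})\big].$$

All components are minimised at $\omega_*=U(wb^{\mathrm T})$, and the assumptions hold. In round $t$ the adversary withholds $H_{t-1}$.

We construct increasing subspaces $G_t\subseteq\mathbb R^q$, with $G_0=\{0\}$, and put

$$\mathcal K_t=\{vb^{\mathrm T}+Y:\ v\in V_t,\ \text{all rows of $Y$ lie in }G_t\}.$$

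Let $\mathcal F_t$ record the random seed of the algorithm, the auxiliary variables drawn so far, and the restriction of $U$ to $\mathcal K_t$. We maintain two properties: the first $t$ rounds are determined by $\mathcal F_t$, and, given $\mathcal F_t$, the map $U$ is uniform among the orthogonal extensions of this restriction.

Let $\omega$ be the query in round $t$, and put $X=U^{-1}\omega$. Given $\mathcal F_{t-1}$, the projection of $X$ on $\mathcal K_{t-1}^\perp$ is either zero or has a uniform direction. If it is zero, draw an independent uniform direction instead. Multiply the direction by an independent chi-distributed radius with $\dim\mathcal K_{t-1}^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $\mathcal K_{t-1}$. The result is a standard Gaussian matrix $\Gamma_t$, independent of $\mathcal F_{t-1}$, with $X\in\mathcal K_{t-1}+\mathbb R\Gamma_t$. Let $G_t$ be the span of $G_{t-1}$ and the rows of $\Gamma_t$.

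Conditioning on $\Gamma_t$ imposes only the further constraint $UX=\omega$, and $X\in\mathcal K_t$. Revealing $U$ on $\mathcal K_t$ therefore preserves conditional uniformity. Moreover, $X=vb^{\mathrm T}+Y$ with $v\in V_{t-1}$ and the rows of $Y$ in $G_t$. By Lemma 2(a,b), $B_i(X-wb^{\mathrm T})\in\mathcal K_t$ for every $i\notin H_{t-1}$. Hence $\mathcal F_t$ determines all values and gradients returned in round $t$.

Treat the output as one more query. Then $U^{-1}\hat\omega=vb^{\mathrm T}+Y$ with $v\in V_N$ and the rows of $Y$ in $G_{N+1}$. Multiplying on the right by the projection $\Pi$ onto $G_{N+1}^\perp$ gives

$$\|\hat\omega-\omega_*\|\ge\operatorname{dist}(w,V_N)\,\|\Pi b\|.$$

The space $G_{N+1}$ is spanned by $q/2$ independent standard Gaussian vectors, so $\mathbb E\|\Pi b\|^2=1/2$. The bound thus holds on average over $U$, and hence for some $U$.

With $n$ points per round, draw one Gaussian matrix for each point in turn, and take $q=2T(nN+1)$. □

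It remains to show that the floor $\Lambda\rho^2$ is necessary. In the next instance, each $F_S$ is minimised near a point that encodes the complement of $S$. At each point, certain components push one further coordinate in a secret direction, and the adversary withholds them. Removing a fixed set could stop the push only if the set nearly equals the pushing set at the point that encodes it. Only near such fixed points do we need more than $r$ pushing components. We hide these points at the end of a long path, adapting the constructions for Brouwer fixed points in [15, 16].

Name $2r$ of the components $(j,+)$ and $(j,-)$, for $1\le j\le r$. For a set $A$ of components, define $y_A\in\mathbb R^r$ by

$$(y_A)_j=r^{-1/2}\big(\mathbf 1[(j,+)\in A]-\mathbf 1[(j,-)\in A]\big).$$

A *path* is a sequence $\pi_0,\dots,\pi_T$ in $\{\pm r^{-1/2}\}^r$ in which $\pi_t$ can differ from $\pi_{t-1}$ only in the coordinate $j\equiv t\pmod r$. For $0\le\tau\le r$, let $\pi_{t,\tau}$ take its first $\tau$ coordinates from $\pi_t$ and the rest from $\pi_0$. Note that $\pi_{t,\tau}=\pi_{\min\{t,\tau\}}$ for $t\le r$. The path is *separated* if

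$$\|\pi_{t'}-\pi_{t,\tau}\|>1\quad\text{for all $\tau$ and all }t'\ge t+r.\tag{10}$$

Its *end* is $E=\{\pi_t:t>T-r\}$.

Let $\Delta(y)$ be the distance from $y$ to the path, attained at an index $t(y)$. If $\Delta(y)>1/4$, set $\Phi(y)=\pi_0$. Otherwise set $\Phi(y)=\pi_{t^+(y),\tau(y)}$, where

$$\begin{aligned}
P(y)&=\min\{t/r+8\|y-\pi_t\|:\ \|y-\pi_t\|\le1/2\},\\
t^+(y)&=\big\lfloor r\big(P(y)+\max\{4-96\Delta(y),-4\}\big)\big\rfloor\quad\text{clipped to }[0,T],\\
\tau(y)&=\big\lfloor r(2-12\Delta(y))\big\rfloor\quad\text{clipped to }[0,r].
\end{aligned}$$

Thus $\Phi$ moves points on the path forward and moves points slightly off it backward. It equals $\pi_0$ whenever $\Delta(y)\ge1/6$. Where $P$ is defined, $P(y)\le t(y)/r+2$. Finally, let

$$H(y)=\{(j,\operatorname{sign}\Phi(y)_j):1\le j\le r\},$$

so that $|H(y)|=r$ and $y_{H(y)}=\Phi(y)$.

**Lemma 3.** *Let $\eta=1/320000$, let $r$ exceed an absolute constant, and let the path be separated. There are differentiable functions $b_1,\dots,b_n:\mathbb R^r\to[0,1]$, whose gradients are bounded by $C$ and are $C$-Lipschitz, such that*

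*(a) if $\operatorname{dist}(y,E)>1/2$ and $i\notin H(y)$, then $b_i(y)=0$ and $\nabla b_i(y)=0$;*

*(b) if $|A|\le r$ and $\|y-y_A\|\le1/200$, then $b_i(y)=1$ for at least $\eta r$ indices $i\notin A$.*

*Proof.* By (10), any two indices $t$ with $\|y-\pi_t\|\le1/2$ differ by less than $r$. Suppose $\Delta(y)\le1/4$. Then $P(y)>t(y)/r-1$, and the minimum defining $P(y)$ is attained at a path point within $\Delta(y)+1/8\le3/8$ of $y$. That point is also admissible for every $y'$ within $1/8$ of $y$. Hence $|P(y)-P(y')|\le8\|y-y'\|$ when both are defined and $\|y-y'\|\le1/8$.

*Stability.* Put $\delta=\eta/240$. Call $i$ *stable at $y$* if $i\in H(y')$ for all $y'$ within $\delta$ of $y$. Consider such a $y'$. If $\Delta(y)$ or $\Delta(y')$ exceeds $1/4$, then $\Phi(y)=\Phi(y')=\pi_0$. Otherwise

$$|t^+(y')-t^+(y)|\le104\delta r+1,\qquad|\tau(y')-\tau(y)|\le12\delta r+1.$$

Changes in these two ranges affect at most $232\delta r+4\le\eta r$ coordinates in total. So all but at most $\eta r$ members of $H(y)$ are stable at $y$.

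*Approximate fixed points.* We claim that

$$\|\Phi(y)-y\|\le1/100\quad\Longrightarrow\quad\operatorname{dist}(y,E)\le1/100.\tag{11}$$

Assume the left side. If $\Phi(y)$ is not on the path, then $1/12<\Delta(y)<1/6$ and $t^+(y)>r$. This gives $t^+(y)\le t(y)-2r$. By (10), $\|\pi_{t(y)}-\Phi(y)\|>1$, although this distance is at most $1/6+1/100$.

So $\Phi(y)$ is on the path, and $\Delta(y)\le1/100$. Then $\tau(y)=r$ and $t^+(y)\ge\min\{T,t(y)+2r\}$. Since $\|\pi_{t^+(y)}-\pi_{t(y)}\|\le1/50$, condition (10) forces $t(y)>T-r$. This proves (11).

*Smoothing.* We use the theorem of Lasry and Lions [17] in the following form. For every $\varepsilon>0$, a bounded $1$-Lipschitz function on a Euclidean space is uniformly within $\varepsilon$ of a differentiable $1$-Lipschitz function whose gradient is $C/\varepsilon$-Lipschitz. The constant does not depend on the dimension.

For a named component $i$, let $\mathcal D_i$ consist of the points where $i$ is stable and the points within $1/100$ of $E$. Apply the theorem to $\min\{\operatorname{dist}(\cdot,\mathcal D_i),\delta\}$ with $\varepsilon=\delta/4$. Compose the result with a fixed smooth cutoff that equals $1$ up to $\delta/4$ and $0$ from $3\delta/4$ on. This gives a function $b_i$ that equals $1$ on $\mathcal D_i$ and vanishes at distance at least $\delta$ from it. For the other components set $b_i=0$.

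If $\operatorname{dist}(y,E)>1/2$ and $b_i(y)>0$, then $i$ is stable at a point within $\delta$ of $y$, so $i\in H(y)$. The gradient of the nonnegative function $b_i$ vanishes at its zeros. This proves (a).

For (b), if $\operatorname{dist}(y,E)\le1/100$, then all $2r$ named components have $b_i(y)=1$, and at least $r$ of them lie outside $A$. Otherwise

$$\frac1{200^2}\le\|y_{H(y)}-y_A\|^2\le\frac2r|H(y)\,\triangle\,A|\le\frac4r|H(y)\setminus A|.$$

The first inequality uses (11), and the last uses $|A|\le|H(y)|$. So $H(y)\setminus A$ has at least $2\eta r$ members, of which at least $\eta r$ are stable at $y$. □

**Theorem 3.** *There is an absolute constant $r_0$ with the following property. Let $\kappa\ge4$, $r_0\le r\le n/2$, $1\le N\le e^{r/20}$ and $\rho,R>0$. For every randomised $N$-round algorithm that queries one common point per round, there are an adversary and an instance on $\mathbb R^{r+1}$, satisfying Assumptions 1 and 2 and $\|\omega_*\|\le R$, such that*

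$$\mathbb E\|\hat\omega-\omega_*\|^2\ge c\min\{\Lambda\rho^2,R^2\}.$$

*Every component of this instance is itself $\mu$-strongly convex.*

*Proof.* Multiplying all components by a constant, we may take $L=1$ and $\mu=1/\kappa$. Write $\omega=(y,z)\in\mathbb R^r\times\mathbb R$. Let $\psi$ be the even convex function with $\psi(0)=0$ and $\psi'(u)=\min\{(u-1)_+,1\}$ for $u\ge0$. For a separated path, a sign $\xi$ and a number $Z\ge1$, put

$$W_i(y,z)=\psi\big(2b_i(y)-\xi z/Z\big).$$

There is an absolute constant $C_2\ge1$ such that $\nabla W_i$ is bounded by $C_2$ and is $C_2$-Lipschitz, and $W_i+\frac{C_2}2\|y\|^2$ is convex. The last property holds because $\psi$ is a supremum of affine functions with slopes in $[-1,1]$. Set

$$\varepsilon=\frac1{400C_2},\qquad Z^2=\frac{\varepsilon\eta\kappa\beta}2.$$

*The case $Z<1$.* Here $\Lambda\le C$, and a simpler instance suffices. Take a vector $v$ of norm $\min\{\rho,R\}$. Let $r$ components equal $\frac\mu2\|\omega-\xi v/\beta\|^2$, and always withhold them. Let the others equal $\frac\mu2\|\omega\|^2$. Then $\omega_*=\xi v$, and every $\omega_S$ lies on the segment from $0$ to $2\xi v$. The answers do not depend on $\xi$, so one sign has expected squared error at least $\|v\|^2$.

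*The instance for $Z\ge1$.* Let $e_j$ be the coordinate vectors of $\mathbb R^r$. Put $\alpha_{(j,\pm)}=\mp ke_j/\sqrt r$, and $\alpha_i=0$ for the other components. Define

$$f_i(y,z)=\tfrac14\|y-\alpha_i\|^2+\tfrac14(|z|-Z/2)_+^2+\tfrac\mu2z^2+\varepsilon W_i(y,z).\tag{12}$$

Since $\mu\le1/4$, each $f_i$ is $1$-smooth and $\mu$-strongly convex. At $(y,z)$ the adversary withholds $H(y)$.

Let $(y,z)$ minimise $F_S$, with $A$ the complement of $S$, or minimise $F$, with $A=\emptyset$. In both cases the relevant average of the $\alpha_i$ is $y_A$. Stationarity in $y$ gives $\|y-y_A\|\le2\varepsilon C_2=1/200$. By Lemma 3(b), a fraction at least $\eta\beta$ of the averaged components have $b_i(y)=1$.

By symmetry, consider $\xi=1$. Suppose $z\le Z/2$. Then $\psi'(2b_i(y)-z/Z)$ is nonnegative for all $i$, and is at least $1/2$ when $b_i(y)=1$. The derivative of the average in $z$ is therefore at most

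$$\frac{\mu Z}2-\frac{\varepsilon\eta\beta}{2Z}<0,$$

a contradiction. So $z>Z/2$, and stationarity gives $\frac12(z-Z/2)\le\varepsilon$. For either sign, all these minimisers thus satisfy

$$\|y-y_A\|\le1/200,\qquad Z/2<\xi z\le Z/2+2\varepsilon.\tag{13}$$

Since $\|y_A\|\le1$, it follows that $\|\omega_S-\omega_*\|\le2$ and $\|\omega_*\|\le Z$.

*The sign stays hidden.* Let $T=7rN$. Choose $\pi_0$ uniformly, and obtain each $\pi_t$ by resampling its permitted coordinate. Then $\pi_{t'}$ is uniform and independent of $\pi_0,\dots,\pi_t$ whenever $t'\ge t+r$.

By Hoeffding's inequality, a uniform vertex lies within distance $1$ of a given vertex with probability at most $e^{-r/8}$. Consequently it lies within $1/2$ of any given point with probability at most $e^{-r/8}$. In particular, (10) fails with probability at most $(T+1)^2(r+1)e^{-r/8}$.

Consider a simulated run. In round $j$, compute the withheld set from the truncated path $\pi_0,\dots,\pi_{7rj}$, and compute the answers from (12) with $b_i\equiv0$. Since $\psi$ is even, this run does not depend on $\xi$. Its query $(y^j,z^j)$ in round $j$ depends only on the seed and on $\pi_0,\dots,\pi_{7r(j-1)}$. Except with probability $N(T+1)e^{-r/8}$, therefore,

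$$\|y^j-\pi_t\|>1/2\quad\text{for all $j\le N$ and all }t\ge7rj-6r.\tag{14}$$

For $N\le e^{r/20}$ and large $r_0$, conditions (10) and (14) hold together with probability at least $1/2$.

On this event, the truncated and full paths give the same $H(y^j)$, because $t^+(y)\le t(y)+6r$ wherever $t^+$ is defined. Also $\operatorname{dist}(y^j,E)>1/2$. By Lemma 3(a) and induction on $j$, the real run equals the simulated run for both signs.

By (13), the squared error averaged over the two signs is then at least $Z^2/4$. Hence some separated path and some sign give expected squared error at least $Z^2/8$.

Finally, replace $f_i(\omega)$ by $\lambda^2f_i(\omega/\lambda)$ throughout, with $\lambda=\min\{\rho/2,R/Z\}$. The instance then has the required parameters, and the error is at least $\lambda^2Z^2/8\ge c\min\{\Lambda\rho^2,R^2\}$. □

**Theorem 4.** *Let $\kappa\ge C$ and $C\ln^2\kappa\le r\le n/2$. For $\zeta>0$, let $N(\zeta)$ be the least number of rounds, with one common point per round, in which a randomised algorithm can guarantee $\mathbb E\|\hat\omega-\omega_*\|^2\le\zeta$. The guarantee must hold in every dimension, against every adversary, and for all instances satisfying Assumptions 1 and 2 and $\|\omega_*\|\le R$.*

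*(a) If $C\Lambda\rho^2\le\zeta\le R^2/8$, then*

$$N(\zeta)=\Theta\left(\Big(\sqrt\kappa+\kappa\sqrt{1-k/n}\Big)\ln\frac{R^2}\zeta\right).$$

*(b) If $\zeta<c\min\{\Lambda\rho^2,R^2\}$, then $N(\zeta)>e^{(n-k)/20}$.*

*Proof.* The quantities $\sqrt{\kappa\Lambda}$ and $\sqrt\kappa+\kappa\sqrt\beta$ agree within a factor $\sqrt2$. The upper bound in (a) is Theorem 1 with $\tilde\omega_0=0$. Theorem 2 gives $N(\zeta)\ge c\sqrt{\kappa\Lambda}\ln(R^2/(4\zeta))$, and this logarithm is at least $\frac13\ln(R^2/\zeta)$ when $\zeta\le R^2/8$. Part (b) is Theorem 3. □

Two cases remain open here. One is the optimal rate for $r=o(\ln^2\kappa)$. The other is the best floor reachable in polynomially many rounds when different components may be queried at different points.

## References

[1] Supplementary material on SAMPLEVR, sections "Symbol notations" and "Proofs".

[2] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.

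[3] R. Babanezhad, M. O. Ahmed, A. Virani, M. Schmidt, J. Konečný and S. Sallinen. Stop wasting my gradients: practical SVRG. NIPS, 2015.

[4] J. Chen, X. Pan, R. Monga, S. Bengio and R. Jozefowicz. Revisiting distributed synchronous SGD. Preprint, 2016.

[5] C. Karakus, Y. Sun, S. Diggavi and W. Yin. Straggler mitigation in distributed optimization through data encoding. NIPS, 2017.

[6] S. Liu, N. Gupta and N. H. Vaidya. Asynchronous distributed optimization with redundancy in cost functions. Preprint, 2021.

[7] L. Su, M. Xiang, J. Xu and P. Yang. Federated learning in the presence of adversarial client unavailability. Preprint, 2023.

[8] Q. Shi, J. Peng, K. Yuan, X. Wang and Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. Preprint, 2025.

[9] D. Kovalev, E. Gasanov, A. Gasnikov and P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. NeurIPS, 2021.

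[10] D. Metelev, A. Rogozin, D. Kovalev and A. Gasnikov. Is consensus acceleration possible in decentralized optimization over slowly time-varying networks? ICML, 2023.

[11] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[12] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Analysis 7, 1999.

[13] Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.

[14] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.

[15] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. Journal of Complexity 5, 1989.

[16] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.

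[17] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. Israel Journal of Mathematics 55, 1986.
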